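# A sharp condition on the scaling for convergence of an affine scaling conjugate gradient and Lanczos algorithm on subanalytic bound-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a safeguarded affine scaling interior algorithm with conjugate gradient and Lanczos directions. The Hessian approximations are arbitrary bounded symmetric matrices, and the diagonal scalings $D_k$ may be discontinuous and depend on the whole history. Let $\delta^i_k$ be the distance of the $i$th variable from its bounds, capped at one. Suppose that $\delta_k^iD_k^{ii}=m+O((1+|\log\delta_k^i|)^{-s})$, where $m=0$ (Coleman–Li type) or $m=1$ (Dikin type, with one more line search test). For subanalytic objectives with locally Lipschitz gradient, and under explicit bounds on the scaling data, we prove that if $s>1$ then every bounded sequence of iterates has finite length and converges to a KKT point. Solutions may be degenerate and nonisolated. For both values of $m$, analytic examples show that convergence can fail when $s=1$.

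## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$
where $l<u$ and infinite bounds are allowed. Write $g=\nabla f$ and $\delta^i(x)=\min\{1,x^i-l^i,u^i-x^i\}$. A point $x\in\Omega$ is a KKT point if $g^i(x)>0$ implies $x^i=l^i$, and $g^i(x)<0$ implies $x^i=u^i$.

Affine scaling methods stay inside $\Omega$ and measure steps with a diagonal matrix $D_k$. Dikin's choice [7] corresponds to $D^{ii}=1/\delta^i$. The scaling of Coleman and Li [5, 6] also uses the sign of the gradient, and was generalized in [11, 14]. Jia and Zhu [13] combined a general scaling with conjugate gradient and Lanczos directions and the nonmonotone search of [10]. Their main theorem asserts that $D_k^{-1}g_k\to0$ when the solutions are isolated and nondegenerate and the computed directions satisfy a further hypothesis. Example 1 below shows that even then a safeguard is needed. Limits of this kind are known for trust-region methods [6, 23], but they do not imply that the iterates converge.

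Convergence of the iterates is usually derived from a Łojasiewicz inequality; see [1], and [18] for nonmonotone searches. Near the boundary this argument meets a singular metric. Tseng, Bomze and Schachinger [21] obtained iterate convergence results for quadratic objectives. Bomze et al. [2] showed that the cluster points of Hessian barrier methods are KKT points under convexity, isolatedness or strict complementarity. The closest results we know are those of Chen and So [3] and Chen, Fan and So [4] for Bregman methods; the latter work applies the Kurdyka–Łojasiewicz inequality after a kernel-dependent change of variables. In these papers the metric comes from one fixed kernel. The recent non-oscillation theorem [8] concerns exact gradient trajectories.

Here the metric may change at every iteration, through both the scaling and the Hessian approximation. Our condition on the scaling is
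$$\big|\delta_k^iD_k^{ii}-m\big|\le K\,(1+|\log\delta_k^i|)^{-s}\quad\text{for all }i,k,\qquad m\in\{0,1\}.\tag{2}$$
We prove that, under Assumptions 1–3 below and with a damped line search when $m=1$, **condition (2) guarantees convergence of the whole sequence to a KKT point if and only if $s>1$** (Theorems 2 and 5). The assumptions include bounded iterates and a tame objective, for instance a real analytic one. They include no nondegeneracy, no isolatedness and no hypothesis on the computed directions. Sharpness refers to the class (2), not to each individual scaling in it.

When $m=1$ the boundary is infinitely far away in the metric, and we remove the directions of escape one at a time. This argument borrows several ideas:

- Tsuchiya's local potential functions [22];
- the control functions of Kurdyka, Mostowski and Parusiński [15];
- the successive removal of directions in Soudry et al. [19];
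- the addition of a decaying term to a Lyapunov function, as in Huang and Takáč [12].

Section 2 states the algorithm. Section 3 proves global convergence, and Section 4 gives rates. Section 5 contains the examples.

## 2. Algorithm

Superscripts denote components, $e_i$ is the $i$th unit vector, and $\Delta z_k=z_{k+1}-z_k$ for any sequence. The letter $c$ denotes positive constants independent of $k$. Put $d_k^i=x_k^i-l^i$ if $g_k^i\ge0$, and $d_k^i=u^i-x_k^i$ otherwise.

At iteration $k$ one chooses numbers $\phi_k^i>0$, a symmetric matrix $B_k$ and a diagonal matrix $C_k\succeq0$. Set
$$D_k=\operatorname{diag}\big((\phi_k^i)^{-1/2}\big),\quad \hat g_k=D_k^{-1}g_k,\quad \hat H_k=D_k^{-1}(B_k+C_k)D_k^{-1},\quad \chi_k=\|\hat g_k\|.$$
The Coleman–Li choice is $\phi_k^i=d_k^i$, $C_k^{ii}=|g_k^i|/d_k^i$ when $d_k^i<\infty$, and $\phi_k^i=1$, $C_k^{ii}=0$ otherwise.

**Initialization step.** Choose $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $\nu>0$, an integer $M\ge0$ and $x_0\in\operatorname{int}\Omega$.

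**Main step.**

1. Stop if $g_k=0$. Otherwise choose $D_k,B_k,C_k$.

2. Run the Lanczos process for $\hat H_k$ from $\hat g_k$. At stage $j$ it gives an orthonormal basis $Q_j$ of the Krylov space and the tridiagonal matrix $T_j=Q_j^T\hat H_kQ_j$. Put
$$\mu_k=\max\{0,\nu-\lambda_{\min}(T_j)\},\qquad \hat p_k=-Q_j(T_j+\mu_kI)^{-1}Q_j^T\hat g_k,$$
and $\hat r_k=\hat g_k+(\hat H_k+\mu_kI)\hat p_k$. End the process when $\|D_k\hat r_k\|\le\chi_k^3$, and set $p_k=D_k^{-1}\hat p_k$.

3. If $x_k+p_k/2\notin\Omega$, reset $B_k=C_k=0$ and repeat step 2 once. This gives $p_k=-D_k^{-2}g_k/\nu$.

4. Let $\alpha_k^*=\sup\{\alpha:x_k+\alpha p_k\in\Omega\}$, $\theta_k=\max\{\frac12,1-\|p_k\|\}$ and $\bar\alpha_k=\min\{1,\theta_k\alpha_k^*\}$. Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha_k,\omega\bar\alpha_k,\omega^2\bar\alpha_k,\dots$ with
$$f(x_k+\alpha p_k)\le F_k+\beta\alpha g_k^Tp_k,\qquad F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}.\tag{3}$$
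The *damped* search also requires
$$f(x_k+\alpha p_k)\le f_k+\alpha\Big(g_k^Tp_k+\tfrac12\max\{0,\hat p_k^T\hat H_k\hat p_k\}+\nu_k\|p_k\|^2\Big),\tag{4}$$
where $\nu_k=\nu/(8\max\{1,\|D_k^{-1}\|^2\})$.

5. Set $x_{k+1}=x_k+\alpha_kp_k$.

**Remark.** The vector $\hat p_k$ is the $j$th conjugate gradient iterate for the shifted system. Step 2 ends with $j\le n$, since $\hat r_k=0$ once the Krylov space is invariant. Modifying $T_j$ is a familiar device [9, 17]. The main changes from [13] are this shift, the inner stopping rule, the safeguard in step 3 and the optional test (4). From now on we assume that the algorithm does not stop.

### Properties of the conjugate gradient and Lanczos step

**Lemma 1.** *Suppose $\hat H_k$ and $D_k^{-1}$ are bounded. Then $\mu_k$ is bounded, and*
$$-g_k^Tp_k=\hat p_k^T(\hat H_k+\mu_kI)\hat p_k\ge\nu\|\hat p_k\|^2,\qquad -g_k^Tp_k\ge c\chi_k^2,\qquad \|\hat p_k\|\le\chi_k/\nu.\tag{5}$$
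*Moreover, with $h_k(\lambda)=\max\{\lambda+\mu_k,\nu/2\}$ and $G_k=h_k(\hat H_k)$,*
$$\hat p_k=-G_k^{-1}\hat g_k+O(\chi_k^3).\tag{6}$$

*Proof.* We have $\mu_k\le\nu+\|\hat H_k\|$, and the eigenvalues $t_1,\dots,t_j$ of $T_j+\mu_kI$ lie in $[\nu,\nu+2\|\hat H_k\|]$. Since $\|Q_j^T\hat g_k\|=\chi_k$, this gives (5).

Put $A=\hat H_k+\mu_kI$. The conjugate gradient residual polynomial is $\pi(t)=\prod_{i\le j}(1-t/t_i)$. Thus $\hat r_k=\pi(A)\hat g_k$ and $\hat p_k=-\vartheta(A)\hat g_k$, where $\vartheta(t)=(1-\pi(t))/t$ has bounded coefficients.

Let $t$ be an eigenvalue of $A$. If $t\ge\nu/2$, then $|\vartheta(t)-1/t|\le2|\pi(t)|/\nu$. If $t<\nu/2$, then $\pi(t)\ge2^{-n}$, so $|\vartheta(t)-2/\nu|=O(\pi(t))$. Hence $\|\hat p_k+G_k^{-1}\hat g_k\|=O(\|\hat r_k\|)=O(\chi_k^3)$. ∎

## 3. Global convergence analysis

**Assumption 1.** The gradient of $f$ exists and is locally Lipschitz on a neighborhood of $\Omega$, and $\{x_k\}$ is bounded.

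**Assumption 2.** There is $K$ such that, for all $i$ and $k$,
$$\|B_k\|\le K,\qquad \phi_k^i\le K,\qquad (\phi_k^i+\delta_k^i)C_k^{ii}\le K,\qquad \phi_k^i|g_k^i|\le Kd_k^i .$$

The iterates are bounded if the level set of $x_0$ is compact. Under Assumption 1, the Coleman–Li choice satisfies the last three bounds. It also satisfies (2) with $m=0$ and every $s$, because $\delta_k^iD_k^{ii}\le(\delta_k^i)^{1/2}$. Dikin's choice with $C_k=0$ satisfies the same bounds, and (2) with $m=1$.

We begin with the classical conclusion, which needs no further hypothesis.

**Theorem 1.** *Under Assumptions 1 and 2, with either search, $\inf_k\alpha_k>0$. The sequence $F_k$ is nonincreasing, $f_k$ and $F_k$ have a common limit $f_*$, and*
$$c\chi_k^2\le F_k-F_{k+M+1}.\tag{7}$$
*In particular, $\sum_k\|D_k^{-1}g_k\|^2<\infty$.*

*Proof.* If step 3 makes no reset, then $\alpha_k^*\ge\frac12$. After a reset $|p_k^i|\le Kd_k^i/\nu$, so $\alpha_k^*\ge\nu/K$. The trial points lie in a bounded convex subset of $\Omega$ on which $g$ has a Lipschitz constant $L$. Hence
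$$|f(x_k+\alpha p_k)-f_k-\alpha g_k^Tp_k|\le L\alpha^2\|p_k\|^2/2 .$$
By (5), both (3) and (4) hold for all $\alpha$ below a fixed positive number. Therefore $\inf\alpha_k>0$, and
$$f_{k+1}\le F_k-c\chi_k^2,\qquad |\Delta f_k|=O(\chi_k^2).\tag{8}$$

So $F_k$ is nonincreasing. For $j\ge k$, (8) gives $\Delta f_j\le K_1(F_k-f_{j+1})$ with a constant $K_1$. Equivalently,
$$F_k-f_j\le(1+K_1)(F_k-f_{j+1}).$$
Now $F_{k+M+1}=f_{j+1}$ for some $j\in[k,k+M]$. Iterating the last inequality gives
$$c\chi_k^2\le F_k-f_{k+1}\le(1+K_1)^M(F_k-F_{k+M+1}),$$
which is (7). Summing gives $\sum\chi_k^2<\infty$, and then $f_k$ converges by (8). ∎

To obtain convergence of $x_k$ we use tameness of $f$. *Definable* will mean definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real powers. We need the following facts [16, 20].

- **(F1)** First-order constructions, including composition, differentiation and infima, preserve definability. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.
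- **(F2)** A definable function on $(0,t_0)$ is $C^1$ near $0$. If such a function $h$ is positive, then $h(t)\sim ct^r$ and $th'(t)/h(t)\to r$ as $t\downarrow0$, for some $c>0$ and $r\in\mathbb R$. In a definable family only finitely many exponents $r$ occur.

**Assumption 3.** The restriction of $f$ to each compact box in $\Omega$ is definable.

This holds if $f$ is real analytic, semialgebraic or subanalytic near $\Omega$.

Let $X\subset\operatorname{int}\Omega$ be a bounded open box containing the iterates. Introduce the coordinates
$$y^i(x)=\int_{x_0^i}^{x^i}\frac{dt}{\delta^i(t)},\qquad y_k=y(x_k).$$
On $X$ we have $|y^i|=|\log\delta^i|+O(1)$. The function $e^{y^i}$ is piecewise a constant multiple of $x^i-l^i$, $e^{x^i}$ or $1/(u^i-x^i)$, so it is definable. By (F2), every definable curve $\gamma:(0,t_0)\to X$ has an *exponent* $r\in\mathbb R^n$ with
$$y(\gamma(t))=r\log t+O(1),\qquad t\,(y\circ\gamma)'(t)\to r\qquad(t\downarrow0).\tag{9}$$

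A *pair* $(P,a)$ on a definable set $E\subset X$ consists of definable maps $P:E\to(0,\infty)$ and $a:E\to\mathbb R^n$ such that
$$(\log P\circ\gamma)'=a(\gamma)^T(y\circ\gamma)'$$
for small $t$ along every definable curve in $E$. The *basic pair* is
$$P=f-f_*,\qquad a^i=\delta^ig^i/P,\qquad E=\{x\in X:f(x)>f_*\}.$$

**Lemma 2.** *Let $(P,a)$ be a pair.*

*(i) There is $\varepsilon>0$ such that, wherever $P$ is small enough, either $\|a\|>P^{-\varepsilon}$, or some index $i$ has $|y^i|>\varepsilon|\log P|$ and $|a^i|>\varepsilon$. In particular, $\|a\|\ge c$ there.*

*(ii) Let $\Pi$ be an orthogonal projector, $w\in\operatorname{range}\Pi$ and $\kappa>0$. There is $\varepsilon\in(0,1)$ such that, wherever $P$ is small enough, the inequalities*
$$\|\Pi y-w\log P\|\le\varepsilon|\log P|,\qquad\|a\|\le P^{-\varepsilon},\qquad\|a-\Pi a\|\le P^\kappa\|a\|$$
*imply $|w^Ta-1|<P^\varepsilon$.*

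*Proof.* Let $E_R\subset E$, $R\ge1$, be a definable family with $\inf_{E_R}P>0$ for every $R$. By (F2) there is $N\ge1$ with $P\ge R^{-N}$ on $E_R$ for large $R$. Hence
$$x\notin E_R\quad\text{for }R=P(x)^{-1/(2N)},\text{ whenever }P(x)\text{ is small}.\tag{10}$$
If instead $\inf_{E_R}P=0$, then by (F1) $E_R$ contains a definable curve with $P(\gamma(t))=t$. When $a$ is bounded on $E_R$, (9) gives
$$a(\gamma(t))^Tr\to1.\tag{11}$$

(i) For $b\in(0,1)$, let $E_{R,b}$ be the set where $\|a\|\le R$ and where $|a^i|\le b$ for every $i$ with $|y^i|>\log R$. Suppose that for every $b$ there is $R$ with $\inf_{E_{R,b}}P=0$. Choose the corresponding curves definably in $b$. By (F2), their exponents are bounded in norm by a single number $\bar r$.

If $r^i\ne0$, then $|y^i|\to\infty$ along the curve, so eventually $|a^i|\le b$. Thus (11) gives $1\le n\bar rb$, which fails for small $b$. So (10) applies for some fixed $b$, and (i) follows.

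(ii) Define $E_R$ by
$$\|a\|\le R,\quad \|a-\Pi a\|\le P^\kappa\|a\|,\quad\|\Pi y-w\log P\|_\infty\le\log R,\quad|w^Ta-1|\ge1/R.$$
After exponentiation, the third condition involves only products of real powers of definable functions. So the family is definable.

A curve in $E_R$ with $P=t$ would have $\Pi r=w$ and $a-\Pi a\to0$. Then (11) would give $w^Ta\to1$, contrary to the fourth condition. So (10) applies and proves (ii). ∎

For $m=1$ we shall construct symmetric matrices $U_k,S_k$ such that
$$\begin{gathered}\|(U_k-I)e_i\|=O\big((1+|y_k^i|)^{-s}\big),\qquad\|(S_k-U_k)e_i\|=O\big((1+|y_k^i|)^{-2s}\big),\\ S_k\succeq cI,\qquad \Delta y_k\to0.\end{gathered}\tag{12}$$
The next definition describes what is preserved when a direction of escape of $y_k$ is removed.

**Definition.** Let $V\subset\mathbb R^n$ be a subspace, $\Pi$ its orthogonal projector, and $J=\{i:e_i\notin V\}$. We call $V$ *admissible* if two conditions hold.

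First, $\sum_k|\Delta x_k^i|<\infty$ for every $i\in J$.

Second, there are $\kappa\in(0,1)$, a pair $(P,a)$ on a set $E$, and positive numbers $P_k\downarrow0$ (defined for large $k$) such that every large $k$ is short or regular in the following sense. The index $k$ is *short* if
$$\|\Pi\Delta y_k\|=O(P_k^\kappa-P_{k+1}^\kappa).$$
It is *regular* if $x_k\in E$ and, with $a_k=a(x_k)$ and some $\tau_k>0$:

- **(R1)** $P(x_k)=P_k(1+O(P_k^\kappa))$, and $(1+|y_k^i|)^{-1}=O(P_k^\kappa)$ for $i\in J$;
- **(R2)** $\|a_k-\Pi a_k\|=O(P_k^\kappa\|a_k\|)$;
- **(R3)** $\Pi\Delta y_k=-\tau_kU_ka_k+O(P_k^\kappa\tau_k\|a_k\|)$;
- **(R4)** $1-P_{k+1}/P_k\ge(1-O(P_k^\kappa))\,\tau_ka_k^TS_ka_k$.

All these conditions survive a decrease of $\kappa$. Note that vectors in $V^\perp$ are supported in $J$, and that $(\Pi y)^i=y^i$ for $i\notin J$.

**Lemma 3.** *Assume (12) with $s>1$, and let $V$ be admissible. Then either $\sum_k\|\Pi\Delta y_k\|<\infty$, or some subspace of $V$ of codimension one is admissible.*

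*Proof.* All indices are taken large. We use the concavity inequality
$$\kappa\, t_1^{\kappa-1}(t_1-t_2)\le t_1^\kappa-t_2^\kappa\qquad(0<t_2\le t_1,\ 0<\kappa\le1).\tag{13}$$
Put $\sigma_k=-\log P_k$. For regular $k$, Lemma 2(i), (R3) and (R4) give
$$\|a_k\|\ge c,\qquad \|\Pi\Delta y_k\|=O(\tau_k\|a_k\|),\qquad c\,\tau_k\|a_k\|^2\le1-\frac{P_{k+1}}{P_k}\le\min\{1,\Delta\sigma_k\}.\tag{14}$$
For short $k$, $\|\Pi\Delta y_k\|=o(\Delta\sigma_k)$. Hence $\zeta_k=-\Pi y_k/\sigma_k$ is bounded. Let $w$ be a cluster point of $\zeta_k$ of least norm.

Take $\varepsilon$ from Lemma 2(ii) applied to $\Pi$, $w$ and $\kappa/2$. A regular index with $\|a_k\|>P_k^{-\varepsilon/2}$ satisfies, by (14),
$$\|\Pi\Delta y_k\|=O\big(P_k^{\varepsilon/2}(1-P_{k+1}/P_k)\big).$$
By (13) it is short with exponent $\varepsilon/2$. We count such indices as short and decrease $\kappa$. For the remaining regular indices, Lemma 2(ii) gives
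$$\|\zeta_k-w\|\le\varepsilon/2\quad\Longrightarrow\quad w^Ta_k=1+O(P_k^\kappa).\tag{15}$$

*Step 1: $\zeta_k\to w$.* Suppose not. Choose $r\in(0,\varepsilon/2)$ such that $\|\zeta_k-w\|>r$ infinitely often, and such that $r<|w^i|/2$ whenever $w^i\neq0$. There is then a sequence of index pairs $k_0<k_1$, with $k_0\to\infty$, such that
$$\zeta_{k_0}\to w,\qquad \|\zeta_k-w\|\le r\ \ (k_0\le k<k_1),\qquad\zeta_{k_1}\to w'\ne w.$$
Let $q(v)=\|v\|^2-w^Tv$. We show that $q(w')\le0$. This gives $\|w\|^2-\|w'\|^2\ge\|w-w'\|^2>0$, contrary to the choice of $w$.

Fix $\epsilon\in(0,r)$. For $k_0\le k<k_1$ let
$$I_k=J\cup\{i:\ |y_j^i|>\epsilon\sigma_j\text{ for all }j\in[k,k_1)\}.$$
This set contains the support of $w$. Let $v_k$ be $-\Pi\Delta y_k/\Delta\sigma_k$ with its components outside $I_k$ set to zero. If $\Delta\sigma_k=0$, then $\Pi\Delta y_k=0$ and we put $v_k=0$. The $v_k$ are bounded, and $v_k=o(1)$ for short $k$.

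For regular $k$, let $\bar a$ be $a_k$ with the same components set to zero, and let $t=\tau_k/\Delta\sigma_k$. By (14), $t\|a_k\|^2=O(1)$. Since $|y_k^i|\to\infty$ uniformly for $i\in I_k$, the corresponding rows and columns of $U_k-I$ and $S_k-I$ tend to zero. In particular,
$$a_k^TS_ka_k\ge\bar a^TS_k\bar a+2(a_k-\bar a)^TS_k\bar a=\|\bar a\|^2+o(\|a_k\|^2).$$
So (R3), (R4) and (15) give
$$v_k=t\bar a+o(1),\qquad t\|\bar a\|^2\le1+o(1),\qquad w^T\bar a=1+o(1).$$
Thus $q(v_k)=t(t\|\bar a\|^2-w^T\bar a)+o(1)\le o(1)$, uniformly in $k$.

Now write
$$\sigma_{k_1}\zeta_{k_1}=\sigma_{k_0}\zeta_{k_0}+\sum_{k_0\le k<k_1}\Delta\sigma_k\,v_k+z.$$
Here $z^i=0$ for $i\in I_{k_0}$. For any other $i$ we have $z^i=y_{k_0}^i-y_{j+1}^i$, where $j$ is the last index in $[k_0,k_1)$ with $|y_j^i|\le\epsilon\sigma_j$. For such $i$, $w^i=0$ and $i\notin J$, so $y_{k_0}^i=o(\sigma_{k_0})$. Hence $|z^i|\le(\epsilon+o(1))\sigma_{k_1}$.

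So $\zeta_{k_1}$ lies within $\sqrt n\,\epsilon+o(1)$ of a convex combination of points at which $q\le o(1)$. The function $q$ is convex and continuous. Letting $k_0\to\infty$ and then $\epsilon\to0$ gives $q(w')\le0$.

*Step 2: a potential function.* If $w=0$, then (15) shows that all large indices are short, and so $\sum\|\Pi\Delta y_k\|<\infty$. Assume $w\neq0$. Put $V'=V\cap w^\perp$, with projector $\Pi'$. Its index set is $J'=J\cup\operatorname{supp}w$.

For $i\in J'\setminus J$ we have $|y_k^i|\ge|w^i|\sigma_k/2$. Therefore
$$|\Delta x_k^i|=O(\delta_k^i|\Delta y_k^i|)=O\big(e^{-|w^i|\sigma_k/2}\min\{1,\Delta\sigma_k\}\big),$$
which is summable. So $V'$ meets the first condition of admissibility.

Put
$$\hat w=w/\|w\|^2,\qquad b_k=a_k-\hat w,\qquad \Lambda_k=\log P_k-\hat w^Ty_k .$$
Let $k$ be regular, and drop the subscript where possible. For $i\in J'$ we have $(1+|y^i|)^{-1}=O(1/\sigma)$. By (12), unit vectors $z\in V'^\perp$ therefore satisfy $(U-I)z=O(\sigma^{-s})$ and $(S-U)z=O(\sigma^{-2s})$. Also $\hat w^Tb=O(P_k^\kappa)$ by (15). With (R2), (R3) and the symmetry of $U$, this yields
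$$b-\Pi'b=O(\sigma^{-s}\|a\|),\qquad \Pi'\Delta y=-\tau Ub+O(\sigma^{-s}\tau\|a\|).\tag{16}$$

Next, $-\Delta\Lambda=\Delta\sigma+\hat w^T\Pi\Delta y$, and
$$a^TSa-\hat w^TUa=b^TSb+\hat w^T(2S-U)b+\hat w^T(S-U)\hat w .$$
Using (R3) and (R4), we obtain
$$-\Delta\Lambda\ge\tau\Big(b^TSb-O\big(\sigma^{-s}\|b\|+\sigma^{-2s}\|a\|^2\big)\Big)\ge c\,\tau\|b\|^2-O(\sigma^{-2s}\tau\|a\|^2).\tag{17}$$

Let $\eta_k=\sigma_k^{-s}-\sigma_{k+1}^{-s}$. For regular $k$, (14) gives $\eta_k\ge c\,\sigma^{-s-1}\tau\|a\|^2$. Since $s>1$, the last error term in (17) is $o(\eta_k)$. For short $k$ we have $\|\Pi\Delta y_k\|=o(\eta_k)$. Consequently
$$-\Delta\Lambda_k+\tfrac12\eta_k\ \ge\ \begin{cases}c\,\tau_k\|b_k\|^2,&k\text{ regular},\\ \Delta\sigma_k,&k\text{ short}.\end{cases}\tag{18}$$
In particular, $\Lambda_k+\frac12\sigma_k^{-s}$ is nonincreasing.

*Step 3: $\Lambda_k$ has a finite limit.* Otherwise $\Lambda_k\to-\infty$. The maps $\tilde P=Pe^{-\hat w^Ty}$ and $a-\hat w$ form a pair, and $\tilde P(x_k)\to0$ along regular indices. By Lemma 2(i), $\|b_k\|\ge c$ for these indices. Hence
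$$|\hat w^T\Delta y_k|=O(\tau_k\|a_k\|)=O(\tau_k\|b_k\|^2).$$
By (18), $\Delta\sigma_k=O(-\Delta\Lambda_k+\frac12\eta_k)$ for all large $k$. Summing gives $\sigma_k=O(|\Lambda_k|)$. But $\Lambda_k/\sigma_k=\hat w^T\zeta_k-1\to0$, a contradiction. So $\Lambda_k\to\Lambda_*\in\mathbb R$.

*Step 4: $V'$ is admissible.* Define
$$P_k'=\Lambda_k-\Lambda_*+\sigma_k^{-s},\qquad P'=\log\tilde P-\Lambda_*,\qquad a'=(a-\hat w)/P'.$$
Restrict the last two maps to $E'=\{x\in E:0<P'(x)<1\}$. The logarithm is then used only on a compact subinterval of $(0,\infty)$, so $(P',a')$ is a pair.

By (18), $P_k'\ge\frac12\sigma_k^{-s}$, $P_k'\downarrow0$ and $P_k'-P_{k+1}'\ge\frac12\eta_k$. Hence short indices remain short for the new data. For regular indices,
$$P_k'-P_{k+1}'\ge c\,\tau\big(\|b\|^2+\sigma^{-s-1}\|a\|^2\big).$$
Combining this with (16), $\|a\|\ge c$ and the arithmetic–geometric mean inequality gives
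$$\|\Pi'\Delta y_k\|=O\big(\sigma_k^{(s+1)/2}(P_k'-P_{k+1}')\big).$$
Fix $s'$ with $(s+1)/2<s'<s$. If $P_k'\le\sigma_k^{-s'}$, then (13) shows that $k$ is short for the new data, with exponent $1-(s+1)/(2s')$.

In the remaining case, $\sigma_k^{-s}\le(P_k')^{1+\kappa'}$ with $\kappa'=s/s'-1>0$. Then
$$P'(x_k)=P_k'+O(\sigma_k^{-s})=P_k'\big(1+O((P_k')^{\kappa'})\big),$$
so $x_k\in E'$. For $i\in J'$ we have $(1+|y_k^i|)^{-1}=O(1/\sigma_k)=O((P_k')^{1/s})$. This gives (R1).

Lemma 2(i) for $(P',a')$ gives $\|b_k\|\ge cP_k'$. Therefore $\|a_k\|=O(\|b_k\|/P_k')$, and
$$\sigma_k^{-s}\|a_k\|=O\big((P_k')^{\kappa'}\|b_k\|\big).$$
Put $\tau_k'=\tau_kP'(x_k)$, so that $\tau_k'a_k'=\tau_kb_k$. Then (16) gives (R2) and (R3). The first inequality in (17), together with $P_k'-P_{k+1}'\ge-\Delta\Lambda_k$, gives (R4). Taking the least of the exponents obtained completes the proof. ∎

We can now prove the main result.

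**Theorem 2.** *Let Assumptions 1–3 hold, and let the scaling satisfy (2) with $s>1$. If $m=0$, use either search. If $m=1$, use the damped search. Then*
$$\sum_k\|x_{k+1}-x_k\|<\infty,$$
*and $x_k$ converges to a KKT point of (1).*

*Proof. Case $m=0$.* Let $\psi(t)=t|\log t|^s$, which is increasing for small $t$. For the basic pair, (2) gives
$$|\hat g_k^i|\ge K^{-1}(1+|\log\delta_k^i|)^s\,P(x_k)\,|a^i(x_k)|.$$
In both alternatives of Lemma 2(i) it follows that
$$\chi_k\ge c\,\psi(f_k-f_*)\qquad\text{for large }k\text{ with }f_k>f_*.\tag{19}$$

Write $W_k=F_k-f_*$, which is positive by (7), and $W_k^+=W_{k+M+1}$. Choose $j\in[k,k+M]$ with $F_{k+M+1}=f_{j+1}$. By (8),
$$W_k-W_k^+\ge c\chi_j^2,\qquad W_k^+\le f_j-f_*+O(\chi_j^2).$$
So either $\chi_j^2\ge cW_k^+$ or $f_j-f_*\ge W_k^+/2$. Using (19) in the second case, we get $\chi_j\ge c\psi(W_k^+)$ in both. If $W_k^+\ge W_k/2$, this gives
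$$(W_k-W_k^+)^{1/2}\ge c\,\psi(W_k).\tag{20}$$
If $W_k^+<W_k/2$, then (20) holds because $\psi(t)=o(\sqrt t)$.

By (7) and (20),
$$c\chi_k\le\frac{W_k-W_k^+}{\psi(W_k)}\le\int_{W_k^+}^{W_k}\frac{dt}{\psi(t)}.$$
Since $\|\Delta x_k\|=O(\chi_k)$, summation gives
$$\sum_{j\ge k}\|\Delta x_j\|=O\Big(\int_0^{W_k}\frac{dt}{\psi(t)}\Big).\tag{21}$$
The integral is finite because $s>1$.

*Case $m=1$.* We verify (12) and show that $\mathbb R^n$ is admissible. By (4) and (5), $f_{k+1}\le f_k+\frac38\alpha_kg_k^Tp_k$. So $P_k=f_k-f_*$ is positive and decreasing, and
$$c\chi_k^2\le P_k-P_{k+1}\le P_k.\tag{22}$$

Let $\Gamma_k=\operatorname{diag}(1/(\delta_k^iD_k^{ii}))$. By (2) and $\phi_k^i\le K$, both $\Gamma_k$ and $\Gamma_k^{-1}$ are bounded, and $\Gamma_k^{ii}=1+O((1+|y_k^i|)^{-s})$. Let $\hat H_k^+$ be the positive part of $\hat H_k$, and put
$$N_k=\tfrac12\hat H_k^++\nu_kD_k^{-2},\qquad \tau_k=\alpha_kP_k/h_k(0),$$
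$$U_k=h_k(0)\,\Gamma_kG_k^{-1}\Gamma_k,\qquad S_k=h_k(0)\,\Gamma_kG_k^{-1}(G_k-N_k)G_k^{-1}\Gamma_k .$$
Since $G_k\succeq\hat H_k^+$ and $G_k\succeq\frac\nu2I$, we have $G_k-N_k\succeq\frac\nu8I$. Thus $S_k\succeq cI$.

Assumption 2 gives $\|\hat H_k^+e_i\|\le\|\hat H_ke_i\|=O(\delta_k^i)$. Moreover $|h_k(0)/h_k(\lambda)-1|\le2|\lambda|/\nu$. Hence
$$h_k(0)G_k^{-1}e_i=e_i+O(\delta_k^i),\qquad N_ke_i=O(\delta_k^i),\qquad(S_k-U_k)e_i=O(\delta_k^i).$$
As $\delta_k^i=O(e^{-|y_k^i|})$, the matrix estimates in (12) follow.

For the basic pair, $\hat g_k=P_k\Gamma_ka_k$, and $\tau_k\|a_k\|$ is comparable to $\chi_k$. Also $\Delta x_k^i/\delta_k^i=\alpha_k(\Gamma_k\hat p_k)^i=O(\chi_k)$, and $\delta^i$ is 1-Lipschitz. So (6) gives
$$\Delta y_k=\alpha_k\Gamma_k\hat p_k+O(\chi_k^2)=-\tau_kU_ka_k+O(\chi_k^2).$$
In particular $\Delta y_k\to0$. From (4) and (6),
$$P_k-P_{k+1}\ge\alpha_k\big(-\hat g_k^T\hat p_k-\hat p_k^TN_k\hat p_k\big)=(1+O(\chi_k^2))\,P_k\tau_k\,a_k^TS_ka_k .$$
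By (22), every large index is regular for $V=\mathbb R^n$ with $\kappa=\frac12$.

After at most $n$ applications of Lemma 3, we reach an admissible $V$ with $\sum\|\Pi\Delta y_k\|<\infty$. For $i\in J$, admissibility gives $\sum_k|\Delta x_k^i|<\infty$. For $i\notin J$, we have $|\Delta x_k^i|\le|\Delta y_k^i|\le\|\Pi\Delta y_k\|$. So the length is finite.

*The limit.* In both cases $x_k\to x_*$ and $p_k\to0$. By (2), $\phi_k^i\ge c(\delta_k^i)^2$. Since $\chi_k\to0$, we get $g^i(x_*)=0$ whenever $l^i<x_*^i<u^i$.

Suppose that $x_*^i=l^i$ and $g^i(x_*)<0$. The test in step 2 gives
$$D_k\hat r_k=g_k+(B_k+C_k+\mu_kD_k^2)p_k\to0,$$
so $(C_k^{ii}+\mu_k/\phi_k^i)\,p_k^i\to-g^i(x_*)>0$. The coefficient is nonnegative, so $p_k^i>0$ for all large $k$. This is incompatible with $l^i<x_k^i\to l^i$. Upper bounds are treated in the same way. ∎

**Remark.** The constant $m$ in (2) must be the same for all $i$ and $k$. Theorem 2 therefore does not cover the square of the Coleman–Li scaling, which switches between $m=0$ and $m=1$ with the sign of the gradient.

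## 4. Properties of the local convergence

We first give rates that need no regularity of the limit.

**Theorem 3.** *Under the hypotheses of Theorem 2,*
$$|f_k-f_*|=O(1/k),\qquad\min_{j\le k}\|D_j^{-1}g_j\|=O(1/k).$$
*If $m=0$, then $\|x_k-x_*\|=O((\log k)^{1-s})$. If moreover $\delta_k^iD_k^{ii}=O((\delta_k^i)^\varrho)$ for some $\varrho>0$, as for the Coleman–Li scaling, then $\|x_k-x_*\|=O(k^{-\kappa})$ for some $\kappa>0$.*

*Proof.* For $m=0$, (20) gives $W_k-W_k^+\ge cW_k^2$. Hence $1/W_k^+-1/W_k\ge c$, and $W_k=O(1/k)$. For $m=1$, Lemma 2(i) gives $\chi_k\ge cP_k$. Then (22) gives $P_k=O(1/k)$ in the same way, and so again $W_k=F_k-f_*=O(1/k)$.

By (7), $\sum_{j\ge k}\chi_j^2=O(1/k)$. Together with (8), this proves the first two estimates. The third follows from (21).

Under the last hypothesis, Lemma 2(i) gives (19) with $\psi(t)=t^{1-\kappa}$ for some $\kappa\in(0,\frac12)$. The derivation of (21) is unchanged and gives $\|x_k-x_*\|=O(W_k^\kappa)$. ∎

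The safeguard preserves the classical superlinear rate [5], provided the shift is inactive near the limit.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with the Coleman–Li choice and the search (3). Suppose that $x_k\to x_*$, a KKT point with $g^i(x_*)\ne0$ at every active bound, and that $f$ is $C^2$ near $x_*$. Suppose also that the matrices chosen in step 1 satisfy $B_k\to\nabla^2f(x_*)$, and $\hat H_k\succeq\nu I$ for large $k$. Then $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

*Proof.* Put $z_k=x_k-x_*$, so that $\chi_k^2=O(\|z_k\|)$. Step 2 gives $\mu_k=0$ and
$$g_k+(B_k+C_k)p_k=o(\|z_k\|).$$
For active $i$ we have $C_k^{ii}=g_k^i/z_k^i$. Hence $g_k^i(1+p_k^i/z_k^i)\to0$, that is, $z_k^i+p_k^i=o(|z_k^i|)$.

For inactive $i$ we have $C_k^{ii}\to0$, so
$$[\nabla^2f(x_*)(z_k+p_k)]^i=o(\|z_k\|+\|p_k\|).$$
The inactive block of $\nabla^2f(x_*)$ is positive definite because $\hat H_k\succeq\nu I$. Thus $z_k+p_k=o(\|z_k\|)$.

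It follows that $\alpha_k^*\ge1-o(1)$. So step 3 makes no reset, and $\bar\alpha_k\to1$. By (5), $p_k^TB_kp_k\le-g_k^Tp_k$ and $\|p_k\|^2=O(-g_k^Tp_k)$. Taylor's formula now gives
$$f(x_k+\bar\alpha_kp_k)\le f_k+(\tfrac12-o(1))\,g_k^Tp_k .$$
Hence $\alpha_k=\bar\alpha_k\to1$, and the result follows. ∎

## 5. Examples

The examples below are exact; no numerical experiments are reported.

**Example 1 (a safeguard is needed).** On $x\ge0$ in $\mathbb R^2$, let
$$f(x)=(x^1)^2+x^1x^2+(x^2)^2-4x^1-11x^2,\qquad x_0=(1,1).$$
The function is strongly convex. Its only KKT point is $(0,\frac{11}2)$, which is nondegenerate.

On the segment $x(t)=(1-2t,1+5t)$, $0\le t<\frac12$, the gradient is $-(1-t)(1,8)$. The Coleman–Li choice there is $D=I$, $C=0$. Run the algorithm of [13] with exact Hessians. Its inner loop returns the Newton direction $(-1,6)-x(t)$, which is parallel to the segment.

All its iterates therefore stay on the segment, and $\|D_k^{-1}g_k\|\ge\sqrt{65}/2$. Assumptions 1–4 of [13] hold. Assumption 5 of [13] is vacuous, because no component of $-g_k$ points toward a finite bound. So Theorems 1 and 2 of [13] fail as stated.

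We finish by showing that the exponent in Theorem 2 is sharp. Note that (2) with $s=1$ implies (2) for every $s\le1$.

**Theorem 5.** *Fix $m\in\{0,1\}$ and any parameters $\beta,\omega,\nu,M$. There are a real analytic problem with $n\le4$, a starting point, and scalings satisfying (2) with $s=1$, such that Assumptions 1–3 hold with $B_k=C_k=0$ but the iterates do not converge. This holds for both searches. For $m=0$ the objective is a polynomial.*

*Proof.* In each case there are two variables $z_1,z_2\ge0$, and the other variables are free. We construct a sequence with
$$\Delta x_k^i=-\gamma\phi_k^i\,\partial_if_0(x_k),\qquad0<\phi_k^i\le1,\qquad z_{i,k+1}\ge z_{i,k}/2 .$$
It will lie in a compact box independent of $\gamma\in(0,1]$. Let $L$ be a Lipschitz constant of $\nabla f_0$ on that box. Choose $\gamma\le1/(4L)$ and $f=\gamma\nu f_0$.

Then $p_k=\Delta x_k$, $\bar\alpha_k=1$, and
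$$f(x_k+p_k)-f_k-g_k^Tp_k\le\tfrac\nu8\|p_k\|^2\le\tfrac18|g_k^Tp_k|.$$
So (3) and (4) accept the unit step, and the sequence is a run of the algorithm.

We prescribe $z_{1,k},z_{2,k}$ as functions of a parameter $\rho_k$. Here $\rho_0$ is large and $\rho_{k+1}=\rho_k+h_k$, where $h_k$ is a positive continuous function of $\rho_k$. Thus $\rho_k\to\infty$. For $i=1,2$ we *define*
$$\phi_k^i=-\frac{\Delta z_{i,k}}{\gamma\,\partial_if_0(x_k)}.$$

*Case $m=1$.* Let $f_0=z_1e^t+z_2e^{-t}$ and $v(\rho)=\sin\log\rho$. Put
$$z_{1,k}=e^{-\rho_k-v(\rho_k)},\qquad z_{2,k}=e^{-\rho_k+v(\rho_k)},\qquad h_k=\gamma e^{-\rho_k}.$$
Take $\phi_k^3=1$ and $t_0=v(\rho_0)$. With $\xi_k=t_k-v(\rho_k)$, the update of $t$ is $\Delta t_k=-2h_k\sinh\xi_k$.

Since $|v'|\le1/\rho$, the bound $|\xi_k|\le1/\rho_k$ implies
$$|\xi_{k+1}|\le\frac{1-2h_k}{\rho_k}+\frac{h_k}{\rho_k}\le\frac1{\rho_k+h_k}.$$
So this bound holds for all $k$. For $i=1,2$ it follows that
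$$-\Delta z_{i,k}=z_{i,k}h_k(1+O(1/\rho_k)),\qquad \gamma z_{i,k}\,\partial_if_0=h_ke^{\pm\xi_k}.$$
Thus $\phi_k^i=z_{i,k}^2(1+O(1/\rho_k))$. As $|\log z_{i,k}|=\rho_k+O(1)$, condition (2) holds with $m=s=1$.

Finally, $t_k-\sin\log\rho_k\to0$ and $h_k\to0$. So every point of $[-1,1]$ is a cluster point of $t_k$.

*Case $m=0$.* Let $q=t_1+t_2$, and
$$f_0=z_1z_2\big((z_1q-z_2)^2+z_2^2\big),\qquad v(\rho)=(3+\sin\rho)/\rho .$$
With $\xi=z_1q/z_2$, we have
$$z_1\partial_1f_0=z_1z_2^3(3\xi^2-4\xi+2),\qquad z_2\partial_2f_0=z_1z_2^3(\xi^2-4\xi+6),$$
$$\partial_qf_0=2z_1^3z_2\,(q-z_2/z_1).$$
Both quadratics in $\xi$ are positive. Put
$$z_{1,k}=e^{-\rho_k},\qquad z_{2,k}=e^{-\rho_k}v(\rho_k),\qquad h_k=2\gamma z_{1,k}^3z_{2,k}.$$
Start from $t_1=t_2=0$, and let $(\phi_k^3,\phi_k^4)$ be $(\frac13,\frac23)$ or $(\frac23,\frac13)$. For either choice,
$$q_{k+1}=(1-h_k)q_k+h_kv(\rho_k).$$
Since $(8-4h_k)/\rho_k\le8/(\rho_k+h_k)$, induction gives $0\le q_k\le8/\rho_k$. Hence $0\le\xi_k\le4$.

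The derivatives of $\log z_1$ and $\log z_2$ with respect to $\rho$ lie in $[-2,-\frac12]$. So, up to constant factors,
$$\phi_k^i\asymp\frac{z_{i,k}^2\,h_k}{\gamma z_{1,k}z_{2,k}^3}\asymp z_{i,k}^2\,\rho_k^2\qquad(i=1,2).$$
This is (2) with $m=0$ and $s=1$.

Let $A_j$ be the sum of $|\Delta q_k|=h_k|q_k-v(\rho_k)|$ over the indices with $2\pi j\le\rho_k<2\pi(j+1)$. Let $\bar q$ be the first value of $q_k$ in this range. For large $j$, the $h_k$ in the range sum to at most $7$, and $|q_k-\bar q|\le A_j$. Therefore
$$\sum h_k\,|\bar q-v(\rho_k)|\le8A_j .$$
The indices with $\sin\rho_k\ge\frac12$ carry total weight $\sum h_k\ge2$, and so do those with $\sin\rho_k\le-\frac12$. The values of $v$ on these two sets differ by at least $c/j$. Hence $A_j\ge c/j$, and $\sum_k|\Delta q_k|=\infty$.

The choice of $(\phi_k^3,\phi_k^4)$ changes $t_1-t_2$ by $\pm|\Delta q_k|/3$, with the sign at our disposal. Increase $t_1-t_2$ until it exceeds $1$, decrease it until it is negative, and repeat. Each phase ends, because the series diverges. The iterates stay in a fixed compact box and do not converge. ∎
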